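# A 0.813-Approximation for Max Set Splitting and Max NAE SAT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized polynomial-time algorithm with expected performance ratio 0.813 for weighted Max Set Splitting and Max NAE SAT, with sets and clauses of arbitrary sizes. To our knowledge, the best ratio proved so far is 0.7499, due to Zhang, Ye and Han [12]. For satisfiable instances we raise their ratio from 0.8097 to 0.85. The gain comes from a new bound on the probability that a random hyperplane splits a set. Our general ratio exceeds the value 0.7977 conjectured for Zwick's algorithm [13], but not the value 0.8279 conjectured for the algorithm of Avidor, Berkovitch and Zwick [3].

**Key words.** Max Set Splitting, Max NAE SAT, semidefinite programming, hyperplane rounding, Gaussian orthant probability.

## 1 Introduction

An instance of *Max Set Splitting* consists of subsets $S_1,\dots,S_n$ of $U=\{1,\dots,m\}$ with weights $w_j\ge0$. A partition of $U$ into two parts *splits* $S_j$ if both parts meet $S_j$. We seek a partition that splits sets of the largest total weight. In *Max NAE SAT* each $S_j$ is a set of Boolean literals, and an assignment earns $w_j$ if these literals do not all receive the same value. Without negations the two problems coincide.

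Instances with a single set size are well understood. For size two, Goemans and Williamson [6] obtained the ratio $\alpha_{GW}=0.87856\ldots$ by rounding a semidefinite programming (SDP) relaxation with a random hyperplane. For sizes at most four, the ratio $7/8$ follows from the work of Karloff and Zwick [8] and Zwick [14]. Håstad [7] showed that exceeding $7/8$ by any constant is NP-hard.

When all sizes may occur together, Andersson and Engebretsen [2] obtained 0.7240 by randomly perturbing the hyperplane partition. Zhang, Ye and Han [12] improved this to 0.7499, and to 0.8097 for satisfiable instances. These are the best proved ratios that we know of.

Larger ratios have been conjectured on numerical evidence. Zwick [13] conjectured 0.7977 for his outward rotation algorithm, and Avidor, Berkovitch and Zwick [3] conjectured 0.8279 for another rounding scheme. Brakensiek, Huang, Potechin and Zwick [4] conjectured 0.8698 for almost satisfiable instances. They also proved that, under the Unique Games Conjecture, Max NAE SAT is hard to approximate within 0.8739. For Max SAT, Deng [5] recently proved the ratio $5/6$, using perturbed hyperplane rounding as one component. Max SAT reduces to Max NAE SAT, so that result does not give a guarantee for the problems considered here.

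In this paper we prove an expected ratio of **0.813** for Max Set Splitting and Max NAE SAT, and **0.85** for their satisfiable instances. No conjecture is assumed. We do not reach the conjectured values 0.8279 and 0.8698.

The algorithm applies the rounding of [2] to the standard relaxation with local distributions (see [4, 11]). Our contribution is the analysis. The estimates in [2, 12] use only the probabilities that pairs of elements are separated. We instead bound the probability that all $k$ elements of a set lie on one side of the hyperplane. At a worst configuration, the first-order optimality conditions control certain second moments of the Gaussian vector on this event. These moments let us delete one element at a small cost, which gives an induction on $k$. For example, we obtain the rounding ratios 0.797 for $k=6$ and 0.695 for $k=10$. The corresponding bounds in [12] are 0.5778 and 0.4297.

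The induction starts from the four-vector inequality of [8, 14], whose published proof is computer assisted. Our own numerical work consists of evaluating elementary functions at specified points. Induction at an extremal correlation matrix also appears in the work of Mulgund [9], who bounds Gaussian distribution functions from below.

Section 2 describes the relaxation and the algorithm. Section 3 analyzes the hyperplane, and Section 4 analyzes the perturbation and proves the main theorem. Sections 5 and 6 treat Max NAE SAT and satisfiable instances. The Appendix contains the numerical evaluations.

## 2 Semidefinite programming relaxation

Sets with fewer than two elements are never split, so we discard them. Call $S_j$ *short* if $|S_j|\le30$, and *long* otherwise. Write $X_T$ for the principal submatrix of $X$ indexed by $T$, and $J$ for the all-ones matrix. Each short set has a variable $\mu_j(\chi)\ge0$ for every $\chi\in\{-1,1\}^{S_j}$.

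$$
\text{(SDP)}\qquad
\begin{array}{lll}
\text{Maximize} & \sum_j w_jz_j\\[2pt]
\text{subject to} & X_{S_j}=\sum_\chi\mu_j(\chi)\,\chi\chi^{\top} & \text{for short } S_j,\\[2pt]
& z_j=\sum_{\chi\text{ nonconstant}}\mu_j(\chi) & \text{for short } S_j,\\[2pt]
& z_j=1 & \text{for long } S_j,\\[2pt]
& X\succeq0,\quad X_{ii}=1 & \text{for } i\in U.
\end{array}
$$

The diagonal constraints make each $\mu_j$ a probability distribution. The program has polynomial size. It is a relaxation, because a partition $x\in\{-1,1\}^m$ gives the feasible solution $X=xx^\top$ with each $\mu_j$ a point mass.

For $k\ge2$, let
$$\mathcal X_k=\operatorname{conv}\{\chi\chi^\top:\ \chi\in\{-1,1\}^k\text{ nonconstant}\}.$$

**Lemma 1** *Fix a feasible solution and a short set $S_j$ of size $k$. For $T\subseteq S_j$ with $|T|=l\ge2$, let $z_T$ be the $\mu_j$-probability that $\chi$ is nonconstant on $T$. Then*

(i) *$X_T=(1-z_T)J+z_TY$ for some $Y\in\mathcal X_l$;*

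(ii) *the average of $z_T$ over all $T$ of size $l$ is at least $z_jl/k$.*

**Proof.** For (i), separate the vectors that are constant on $T$ from the others. For (ii), suppose that $\chi$ has $r$ positive entries, where $1\le r\le k-1$. It is constant on $\binom rl+\binom{k-r}l$ subsets of size $l$. This number is convex in $r$, so it is at most $\binom{k-1}l=(1-l/k)\binom kl$. ■

**Algorithm SPLIT($p$)**

1. **SDP solving.** Solve (SDP) to obtain $X$.
2. **Randomized rounding.** Draw $u\sim N(0,X)$ and set $\hat x_i=\operatorname{sign}(u_i)$.
3. **Perturbation.** Reverse each $\hat x_i$ independently with probability $p<1/2$, and output the resulting partition.

Our estimates hold for every feasible solution. It therefore suffices to find a feasible solution of nearly optimal value in Step 1, which takes polynomial time.

## 3 Analysis of rounding

For $X\succeq0$ with positive diagonal and $u\sim N(0,X)$, put
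$$P(X)=\Pr[u_i>0\text{ for all }i],\qquad s(X)=1-2P(X).$$
Thus Step 2 splits $T$ with probability $s(X_T)$. The function $P$ is continuous, and it is smooth at positive definite matrices. Define
$$P_k=\max_{Y\in\mathcal X_k}P(Y),\qquad 
\alpha_k=\inf_{Y\in\mathcal X_k,\ 0<z\le1}\frac{s((1-z)J+zY)}{z}.$$
We first bound $P_k$ and then deduce a bound on $\alpha_k$.

We use two classical facts. Let $X$ be a positive definite correlation matrix, let $\theta_{ij}=\arccos X_{ij}$, and let $P_{ij}$ be the probability that all other coordinates of $u$ are positive given $u_i=u_j=0$. Plackett's formula [10] states that, when $X_{ij}=X_{ji}$ is varied,
$$\frac{\partial P}{\partial X_{ij}}=\frac{P_{ij}}{2\pi\sin\theta_{ij}}\ge0.\tag{1}$$

The Gauss–Bonnet relation (see [1]) states that, for a polyhedral cone other than a subspace, the products of internal and external angles over the faces of even codimension sum to $1/2$. Apply it to the cone whose unit facet normals have Gram matrix $X$. The cone itself contributes $P(X)$, and the face of codimension two indexed by $\{i,j\}$ contributes $P_{ij}\theta_{ij}/(2\pi)$. Dropping the remaining terms gives
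$$\frac1\pi\sum_{i<j}P_{ij}\theta_{ij}\le s(X).\tag{2}$$

The base of our induction is the following inequality, formulated by Karloff and Zwick and proved in full by Zwick.

**Theorem 1** [8, 14] *For every $4\times4$ correlation matrix $X$,*
$$s(X)\ge\frac78\min\Big\{1,\ \min\Big(1-\frac{X_{ac}+X_{ad}+X_{bc}+X_{bd}}4\Big)\Big\},$$
*where the inner minimum is over the three partitions of $\{1,2,3,4\}$ into pairs $\{a,b\},\{c,d\}$.*

**Corollary 1** *We have $\alpha_2,\alpha_3,\alpha_4\ge7/8$ and $P_4\le1/16$.*

**Proof.** The quantity $1-(\chi_a+\chi_b)(\chi_c+\chi_d)/4$ is zero for constant $\chi$ and at least one otherwise. Hence the minimum in Theorem 1 is at least $z$ when $X=(1-z)J+zY$ with $Y\in\mathcal X_4$. For $k=2,3$, repeat a coordinate. ■

The next lemma is the main step. For $d\ge4$, put
$$\beta_d=\frac{\sqrt d}{d-2}\le1 .$$
Let $g\in\mathbb R^d$ and $\xi\in\mathbb R$ be independent standard Gaussians, and write $t_+=\max\{t,0\}$.

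**Lemma 2** *Let $d\ge4$ and suppose that $P_{d+1}>P_d$. Then there are an open simplicial cone $V\subset\mathbb R^d$ with $\Pr[g\in V]\le P_d$, a unit vector $h\in V$, and a number $0<\beta\le\beta_d$ such that the event $L=\{g+\beta\xi h\in V\}$ satisfies*

(i) *$P_{d+1}\le\Pr[L]$;*

(ii) *$(d-1)P_{d+1}\le \mathrm E\big[(|g|^2-\xi^2)_+\mathbf 1_L\big]$.*

**Proof.** Put $k=d+1$. Let $X=\sum_\chi\mu(\chi)\chi\chi^\top$ attain $P_k$, where $\mu$ is a distribution on nonconstant sign vectors and $\chi$ is identified with $-\chi$. Let $\chi^i$ be the vector whose only negative entry is the $i$th. Number the coordinates so that
$$y:=\mu(\chi^k)=\min_i\mu(\chi^i).$$

Every nonconstant vector other than $\chi^k$ is nonconstant on the first $d$ coordinates. If $y=0$, deleting the last coordinate would therefore give $P_k\le P_d$. So $y>0$. Since $\sum_i\chi^i(\chi^i)^\top=(k-4)J+4I$, we can write
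$$X=y\big((k-4)J+4I\big)+\sum_{\chi\ne\chi^k}\mu'(\chi)\chi\chi^\top,\qquad 0\le\mu'\le\mu.\tag{3}$$
In particular, $X$ is positive definite.

*Optimality conditions.* Let $H$ be the symmetric matrix for which the derivative of $P$ at $X$ in a symmetric direction $Z$ is $\frac12\operatorname{tr}(HZ)$. Scaling a matrix does not change $P$, so $X$ maximizes $P$ over all positive multiples of matrices in $\mathcal X_k$. Consequently
$$\chi^\top H\chi\le0\ \text{ for all nonconstant }\chi,\quad\text{with equality if }\mu(\chi)>0.\tag{4}$$

We claim that $H_{kk}\le0$. Take $\chi\ne\chi^k$ with $\mu(\chi)>0$, and let $\chi'$ be obtained by reversing its last entry. Then $\chi'$ is nonconstant, so (4) gives
$$0\ge\chi'^\top H\chi'-\chi^\top H\chi=-4\sum_{i<k}H_{ik}\chi_i\chi_k .$$
Also $H_{ik}\ge0$ for $i<k$, by (1). Substituting (3), we obtain $\sum_{i<k}H_{ik}X_{ik}\ge0$. Rescaling only the last Gaussian coordinate does not change $P$ either, so $(HX)_{kk}=0$. Therefore
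$$H_{kk}=-\sum_{i<k}H_{ik}X_{ik}\le0.\tag{5}$$

*The cone.* Let $X'=X-y\chi^k(\chi^k)^\top\succeq0$, and let $\Sigma$ be its leading $d\times d$ block. Then $\Sigma/(1-y)\in\mathcal X_d$. The vectors $\chi^1,\dots,\chi^d$ each have mass at least $y$, and $I\succeq J/d$. Hence
$$\Sigma\succeq y\big((d-4)J+4I\big)\succeq y\beta_d^{-2}J.\tag{6}$$

In particular, $\Sigma$ is the Gram matrix of a basis $v_1,\dots,v_d$ of $\mathbb R^d$. Extend this to a Gram representation of $X'$ whose last vector is $(v_k,\tau)\in\mathbb R^d\times\mathbb R$. With one further independent standard Gaussian $\zeta$, we can represent $u\sim N(0,X)$ as
$$u_i=\langle v_i,g\rangle+\sqrt y\,\xi\quad(i\le d),\qquad u_k=\langle v_k,g\rangle+\tau\zeta-\sqrt y\,\xi .$$

Let $V=\{x:\langle v_i,x\rangle>0\text{ for all }i\le d\}$. Its Gaussian measure is $P(\Sigma)\le P_d$. Let $v$ satisfy $\langle v_i,v\rangle=1$ for all $i\le d$, so that $|v|^2=\mathbf 1^\top\Sigma^{-1}\mathbf 1$. Evaluating (6) on the vector $\Sigma^{-1}\mathbf 1$ gives $y|v|^2\le\beta_d^2$.

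Set $h=v/|v|$ and $\beta=\sqrt y\,|v|$. Then $L=\{u_1,\dots,u_d>0\}$. This event contains $K=\{u_1,\dots,u_k>0\}$, which has probability $P_k$. This proves (i).

*Second moments.* Differentiate $\Pr[K]$ with respect to the variance of $\xi$, and then with respect to the variance of $\zeta$. By (4) and (5),
$$\mathrm E[(\xi^2-1)\mathbf 1_K]=y\,(\chi^k)^\top H\chi^k=0,\qquad 
\mathrm E[(\zeta^2-1)\mathbf 1_K]=\tau^2H_{kk}\le0 .$$
The event $K$ depends only on the direction of $(g,\xi,\zeta)$, which is independent of its length. Thus
$$\mathrm E[(|g|^2+\xi^2+\zeta^2)\mathbf 1_K]=(d+2)P_k .$$
These three relations give $\mathrm E[(|g|^2-\xi^2)\mathbf 1_K]\ge(d-1)P_k$. Taking the positive part and using $K\subseteq L$ proves (ii). ■

We now turn Lemma 2 into a numerical recursion. The fraction of the unit sphere of $\mathbb R^d$ on which the first coordinate exceeds $x$ is
$$F_d(x)=c_d\int_x^1(1-r^2)^{(d-3)/2}\,dr,\qquad c_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}.$$
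Define
$$a_d(x)=\frac{d-2}2\,c_d\,x(1-x^2)^{(d-1)/2},$$
$$A_d=\frac{\mathrm E(|g|^2-\xi^2)_+}{d-1},\qquad 
B_d=\frac{\mathrm E\big[(|g|^2-\xi^2)_+\,\xi^2/|g|^2\big]}{d-1}.$$

**Lemma 3** *Let $d\ge4$. Then*
$$P_{d+1}\le P_d+0.121\,\beta_d^2.\tag{7}$$
*Moreover, suppose that $x\in(0,1)$ satisfies*
$$F_d(x)\ge P_d\quad\text{and}\quad(d-3)x^2\le3(1-x^2)\big(1-\beta_d^2(1-x^2)\big).\tag{8}$$
*Then*
$$P_{d+1}\le A_dF_d(x)+B_d\,\beta_d^2\,a_d(x).\tag{9}$$

**Proof.** Since $A_d\ge1$, both claims are immediate if $P_{d+1}\le P_d$. Otherwise take $V,h,\beta$ from Lemma 2.

Condition on the component of $g$ orthogonal to $h$. The event $g\in V$ then has the form $\langle g,h\rangle>-r$, and $L$ has conditional probability $\mathrm E\,\Phi(r+\beta\xi)$, where $\Phi$ is the standard normal distribution function. Since $|\Phi''|<0.242$, this is at most $\Phi(r)+0.121\beta^2$. Averaging and applying Lemma 2(i) proves (7).

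For (9), condition instead on $|g|$ and $|\xi|$, with $|\xi|<|g|$. Put $t=\beta|\xi|/|g|<\beta_d\le1$. The conditional probability of $L$ is $\Pr[\omega\pm th\in V]$, where $\omega$ is uniform on the unit sphere and the sign is uniform. By Lemma 2(ii), it suffices to prove
$$\Pr[\omega\pm th\in V]\le F_d(x)+t^2a_d(x).\tag{10}$$

*Reduction to a spherical cap.* Write $\omega=h\cos\varphi+\nu\sin\varphi$, where $\varphi\in[0,\pi]$ and $\nu$ is a unit vector orthogonal to $h$. Then $\nu$ is uniform, and $\varphi$ is independent of $\nu$ with density $c_d\sin^{d-2}\varphi$.

For each $\nu$ there is an angle $\theta(\nu)\in(0,\pi)$ such that $\omega\in V$ exactly when $\varphi<\theta(\nu)$. Convexity of $V$ gives $\theta(\nu)+\theta(-\nu)\le\pi$. So $q(\nu)=F_d(\cos\theta(\nu))$ satisfies
$$q(\nu)+q(-\nu)\le1,\qquad \mathrm E\,q(\nu)\le P_d\le F_d(x).\tag{11}$$

By the law of sines, $\omega\pm th\in V$ exactly when $\varphi<\theta\pm\delta$, where $\theta=\theta(\nu)$ and $\delta=\arcsin(t\sin\theta)$. The left side of (10) is therefore $\mathrm E\,\Theta_t(q(\nu))$, where $\Theta_t$ is defined on $[0,1]$ by
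$$\Theta_t(F_d(\cos\theta))=\tfrac12\big[F_d(\cos(\theta+\delta))+F_d(\cos(\theta-\delta))\big].$$

Put $b=t\cos\theta$ and $D=\cos\delta=\sqrt{1-t^2+b^2}$. Then $\sin(\theta\pm\delta)=(D\pm b)\sin\theta$ and $\partial\delta/\partial\theta=b/D$. At $q=F_d(\cos\theta)$ we get
$$\Theta_t'(q)=\frac{(D+b)^{d-1}+(D-b)^{d-1}}{2D}=\sum_{j\text{ even}}\binom{d-1}j b^jD^{d-2-j}.$$
Each term is nonnegative and nondecreasing in $|b|$. For the possible term $j=d-1$, this follows because $|b|/D$ is nondecreasing.

Hence $\Theta_t'(q)$ is a nonnegative, nondecreasing function of $|q-\frac12|$. It follows that $\Theta_t$ is nondecreasing, and concave on $[0,\frac12]$. It also follows that, for $\bar q\le\frac12$, the sum $\Theta_t(\bar q+r)+\Theta_t(\bar q-r)$ is nonincreasing in $r\ge0$. Pairing $\nu$ with $-\nu$, and then using Jensen's inequality and (11), we obtain
$$\mathrm E\,\Theta_t(q(\nu))\le \mathrm E\,\Theta_t\Big(\frac{q(\nu)+q(-\nu)}2\Big)\le\Theta_t(F_d(x)).$$

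*The estimate for a cap.* Now take $\cos\theta=x$, so that $D^2=1-t^2(1-x^2)$. Since $\partial\delta/\partial t=\sin\theta/D$,
$$
\begin{aligned}
\frac{\partial}{\partial t}\Theta_t(F_d(x))
&=c_d\sin^{d-1}\theta\;\frac{(D+tx)^{d-2}-(D-tx)^{d-2}}{2D}\\
&=2t\,a_d(x)\,D^{d-4}\sum_{j\ge0}\binom{d-3}{2j}\frac{(tx/D)^{2j}}{2j+1}.
\end{aligned}
$$
We use three elementary inequalities:
$$\binom{d-3}{2j}\le\frac{((d-3)(d-4))^j}{(2j)!},\qquad(2j+1)!\ge6^jj!,\qquad D\le e^{-t^2(1-x^2)/2}.$$
They bound the derivative by
$$2t\,a_d(x)\exp\Big((d-4)t^2\Big[\frac{(d-3)x^2}{6D^2}-\frac{1-x^2}2\Big]\Big).$$
By (8), the bracket is nonpositive for all $t\le\beta_d$. Integrating from $t=0$ proves (10). ■

It remains to pass from $z=1$ to all $z$. The function
$$\kappa(\sigma)=\frac{\sigma}{\sin^2(\pi\sigma/2)}$$
decreases on $(0,\sigma_0]$ and increases on $[\sigma_0,1]$, where $\sigma_0=0.7420\ldots$ solves $\tan(\pi\sigma/2)=\pi\sigma$. Its minimum is $\alpha_{GW}$. Let
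$$\rho(\sigma)=\begin{cases}\sigma,&0\le\sigma\le\sigma_0,\\ \alpha_{GW}\sin^2(\pi\sigma/2),&\sigma_0\le\sigma\le1.\end{cases}$$
This function is continuous and increasing, and $\rho(\sigma)\le\sigma$.

**Lemma 4** *For $k\ge5$, we have $\alpha_k\ge\rho(1-2P_k)$.*

**Proof.** Let $Y\in\mathcal X_k$ and $s(z)=s((1-z)J+zY)$. We show that $s(z)\ge z\rho(s(1))$. The set $\mathcal X_k$ contains the positive definite matrix $((k-4)J+4I)/k$, so by continuity we may assume that $Y$ is positive definite.

The angles of $(1-z)J+zY$ satisfy $1-\cos\theta_{ij}(z)=z(1-Y_{ij})$. Hence
$$\frac{\theta_{ij}'}{\theta_{ij}}=\frac{\tan(\theta_{ij}/2)}{z\,\theta_{ij}},$$
and the right side increases with $\theta_{ij}$. Let $\pi f(z)$ be the largest angle. It belongs to the same pair for every $z$. By (1) and (2),
$$s'=\frac1\pi\sum_{i<j}P_{ij}\theta_{ij}'\le\frac{f'}f\cdot\frac1\pi\sum_{i<j}P_{ij}\theta_{ij}\le\frac{f'}f\,s .$$
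So $s/f$ is nonincreasing, and
$$s(z)\ge s(1)\frac{f(z)}{f(1)}=z\,s(1)\,\frac{\kappa(f(z))}{\kappa(f(1))}.$$

If $f(1)\le\sigma_0$, the last fraction is at least one, and we are done. Otherwise $\sigma_0<f(1)\le s(1)$, because separating one pair splits the whole set. In this case $s(z)\ge z\,s(1)\,\alpha_{GW}/\kappa(s(1))=z\rho(s(1))$. ■

Starting from $P_4\le1/16$, the recursion (9) and Lemma 4 give Table 1. The evaluations are listed in the Appendix.

**Table 1.** Bounds for hyperplane rounding.

| $k$ | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|---|
| $P_k\le$ | .0812 | .0982 | .1136 | .1276 | .1404 | .1522 | .1630 | .1730 | .1823 |
| $\alpha_k\ge$ | .822 | .797 | .771 | .742 | .7192 | .6956 | .6740 | .6540 | .6354 |

**Corollary 2** *For $2\le k\le30$, we have $\alpha_k\ge0.9155-0.022k$.*

**Proof.** Corollary 1 and Table 1 cover $k\le13$. By (7), $1-2P_{14}\ge0.6094$ and $1-2P_{15}\ge0.5858$. For $d\ge15$, each further step lowers the bound on $1-2P_d$ by $0.242\beta_d^2<0.022$. Now apply Lemma 4. ■

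## 4 Perturbation

The perturbation can be expressed as hyperplane rounding of a random subset. This lets us use the better ratios of smaller sets. Put $\eta=p/(1-p)$, and adopt the convention $\alpha_1=1$.

**Lemma 5** *Let $S_j$ be a short set of size $k$, and let $\Lambda-1$ be binomial with parameters $k-1$ and $1-\eta$. The probability that SPLIT($p$) fails to split $S_j$ is at most*
$$(1-p)^k\big(1+\eta^{k-1}-z_j(1-\eta)\,\mathrm E\,\alpha_\Lambda\big).\tag{12}$$
*A long set fails to be split with probability at most $(1-p)^{31}+p^{31}$.*

**Proof.** For a set $S_j$ of any size $k$, let $N$ be the number of its elements with $\hat x_i=-1$. Given $\hat x$, the failure probability is
$$(1-p)^k(\eta^N+\eta^{k-N})\le(1-p)^k+p^k .$$
This proves the claim for long sets.

By symmetry, the overall failure probability is $2(1-p)^k\,\mathrm E\,\eta^N$. Form $T\subseteq S_j$ by retaining each element independently with probability $1-\eta$. Then $\eta^N$ is the probability that $T$ contains no element with $\hat x_i=-1$. So the failure probability is $(1-p)^k\,\mathrm E[2P(X_T)]$.

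Here $2P(X_T)$ equals $2$ if $T$ is empty, and $1$ if $|T|=1$. Otherwise it is at most $1-\alpha_{|T|}z_T$, by Lemma 1(i). Lemma 1(ii) gives
$$\mathrm E[2P(X_T)]\le1+\eta^k-z_j\sum_{l=2}^k\frac lk\Pr[|T|=l]\,\alpha_l .$$
We have $\frac lk\Pr[|T|=l]=(1-\eta)\Pr[\Lambda=l]$. Extending the sum to $l=1$ subtracts at most a further $(1-\eta)\eta^{k-1}$. Since $\eta^k+(1-\eta)\eta^{k-1}=\eta^{k-1}$, we obtain (12). ■

By Corollary 2, the value of (12) at $z_j=1$ is at most
$$(1-p)^k\Big(1+\eta^{k-1}-(1-\eta)\big(0.9155-0.022(\eta+(1-\eta)k)\big)\Big).\tag{13}$$

**Theorem 2** *On every instance of Max Set Splitting, SPLIT($0.0568$) runs in polynomial time and returns a partition of expected weight at least $0.813$ times the optimum.*

**Proof.** We show that each $S_j$ is split with probability at least $0.8131z_j$. Summing over $j$ and solving (SDP) to relative accuracy $10^{-4}$ then proves the theorem. Let $k=|S_j|$.

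*Case $k=2$.* Let $\theta$ be the angle of the pair, so that $z_j=(1-\cos\theta)/2$. Put $\gamma=(1-2p)^2=0.78570496$. The splitting probability is $(1-\gamma)/2+\gamma\theta/\pi$. Consider the difference
$$\frac{1-\gamma}2+\frac{\gamma\theta}\pi-0.8131\,\frac{1-\cos\theta}2 .$$
It is positive at $\theta=0$. Its only other local minimum on $[0,\pi]$ is at the obtuse angle with $\sin\theta=2\gamma/(0.8131\pi)$, which is $\theta\approx2.4790$. At that angle the splitting probability exceeds $0.72713$, while $0.8131z_j<0.72708$.

*Case $3\le k\le30$.* The bound (12) is affine in $z_j$, and it is at most $1$ at $z_j=0$. So it suffices to show that (13) is at most $0.1869$. For $p=0.0568$, (13) is at most
$$0.9432^k\,(0.14088+0.019431k+\eta^{k-1}).$$
For $k=3,4$ this is less than $0.174$. For $k\ge5$ we have $\eta^{k-1}<0.00002$. The maximum of $e^{-\lambda k}(a+bk)$ over real $k$, for $b,\lambda>0$, is $(b/\lambda)e^{\lambda a/b-1}$. With $a=0.14088$, $b=0.019431$ and $\lambda=-\ln0.9432$, this maximum is less than $0.1868$.

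*Case $k>30$.* By Lemma 5, the failure probability is less than $0.164$. ■

## 5 Max NAE SAT

Remove repeated literals within each clause. A clause containing a variable and its negation is always satisfied, and setting it aside cannot lower the performance ratio. A clause with fewer than two literals is never satisfied. We may thus assume that every clause consists of at least two literals on distinct variables.

Write the literals of $S_j$ as $b_{ji}x_i$ with $b_{ji}\in\{-1,1\}$. In (SDP), replace $X_{S_j}$ by the matrix $(b_{ji}b_{jl}X_{il})$ indexed by the variables of $S_j$. The program remains a relaxation.

This matrix is the covariance matrix of the variables $b_{ji}u_i$, whose signs are the values of the literals after Step 2. Step 3 reverses the literals of a clause independently, because their variables are distinct. Sections 3 and 4 therefore apply to each clause without change.

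**Theorem 3** *Weighted Max NAE SAT has a randomized polynomial-time algorithm with expected performance ratio at least $0.813$.*

## 6 Satisfiable instances

In a satisfiable instance, a clause of size two determines one of its variables in terms of the other. Eliminating such clauses by substitution reduces the problem, with no loss in ratio, to satisfiable instances in which all clauses have size at least three [12, Lemma 8]. We can then afford a stronger perturbation.

**Theorem 4** *Satisfiable instances of Max NAE SAT, and hence of Max Set Splitting, have a randomized polynomial-time algorithm with expected performance ratio at least $0.85$.*

**Proof.** After the reduction, run SPLIT($0.107$) with all weights in (SDP) set to one. An optimal solution has $z_j=1$ for every $j$. We show that each clause is then satisfied with probability greater than $0.8502$. By continuity, a solution with every $z_j\ge1-\varepsilon$ gives at least $0.85$, for a sufficiently small absolute constant $\varepsilon>0$.

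For a clause of size three, the correlations $r_1,r_2,r_3$ sum to $-1$. Step 2 satisfies the clause with probability $s=\frac1{2\pi}\sum_i\arccos r_i$. Minimize this over $[-1,1]^3$ subject to the sum constraint. If some $r_i=\pm1$, then $s=1$. At an interior stationary point all $|r_i|$ are equal, which forces $r_i=-1/3$. Hence
$$s\ge\frac{3\arccos(-1/3)}{2\pi}>0.91225 .$$
The indicator that literals $\ell_1,\ell_2,\ell_3$ are not all equal is $(3-\ell_1\ell_2-\ell_1\ell_3-\ell_2\ell_3)/4$. So the probability after Step 3 is $\frac34+(1-2p)^2(s-\frac34)>0.8502$.

For $k=4,5,6$, Corollary 1 and Table 1 bound $\mathrm E\,\alpha_\Lambda$ from below by
$$0.875,\qquad 0.875-0.053(1-\eta)^4,\qquad 0.822-0.025(1-\eta)^5,$$
respectively. By (12), the failure probabilities are less than $0.1473$, $0.1466$ and $0.1462$.

For $7\le k\le30$, the bound (13) is at most $0.893^k(0.1966+0.01705k)$. This decreases in $k$ and is less than $0.144$ at $k=7$. Long clauses fail with probability less than $0.04$. ■

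## 7 Appendix: An upper bound for $P_k$

Every quantity in (9) has an elementary closed form. The normalizing constants satisfy
$$c_4=\frac2\pi,\qquad c_5=\frac34,\qquad c_{d+2}=\frac d{d-1}\,c_d .$$
Integration gives
$$F_4(x)=\frac{\arccos x-x\sqrt{1-x^2}}\pi,\qquad F_5(x)=\frac{2-3x+x^3}4,$$
$$F_{d+2}(x)=F_d(x)-\frac{c_d}{d-1}\,x(1-x^2)^{(d-1)/2}.$$

To evaluate $A_d$ and $B_d$, write $|g|=R\cos\psi$ and $\xi=R\sin\psi$. Then $\mathrm E R^2=d+1$, and $\psi$ is independent of $R$ with density $c_{d+1}\cos^{d-1}\psi$ on $(-\pi/2,\pi/2)$. Put $I_l=\int_0^{\pi/4}\cos^l\psi\,d\psi$, so that
$$I_0=\frac\pi4,\qquad I_1=2^{-1/2},\qquad lI_l=2^{-l/2}+(l-1)I_{l-2}.$$
Since $|g|^2-\xi^2=R^2(2\cos^2\psi-1)$, we obtain
$$A_d=\frac{2(d+1)c_{d+1}}{d-1}\,(2I_{d+1}-I_{d-1}),$$
$$B_d=\frac{2(d+1)c_{d+1}}{d-1}\,(3I_{d-1}-2I_{d+1}-I_{d-3}).$$

In Table 2, the values of $x$ and $\beta_d^2$ are exact. The entries for $F_d(x)$ have error less than $10^{-5}$. The last four columns are upper bounds.

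**Table 2.** Evaluation of the recursion (9).

| $d$ | $\beta_d^2$ | $x$ | $F_d(x)$ | $a_d(x)$ | $A_d$ | $B_d$ | $P_{d+1}$ |
|---|---|---|---|---|---|---|---|
| 4 | 1 | .7733 | .06254 | .1255 | 1.06067 | .1179 | .0812 |
| 5 | 5/9 | .6498 | .08124 | .2441 | 1.03052 | .1062 | .0982 |
| 6 | 3/8 | .5545 | .09821 | .3758 | 1.01647 | .0973 | .1136 |
| 7 | 7/25 | .4813 | .11362 | .5117 | 1.00930 | .0900 | .1276 |
| 8 | 2/9 | .4241 | .12764 | .6475 | 1.00542 | .0837 | .1404 |
| 9 | 9/49 | .3784 | .14047 | .7808 | 1.00324 | .0782 | .1522 |
| 10 | 5/32 | .3412 | .15224 | .9103 | 1.00197 | .0733 | .1630 |
| 11 | 11/81 | .3104 | .16306 | 1.0357 | 1.00122 | .0690 | .1730 |
| 12 | 3/25 | .2845 | .17307 | 1.1567 | 1.00076 | .0650 | .1823 |

Both conditions in (8) hold in every row. For the first, $F_d(x)$ exceeds the bound on $P_d$ from the preceding row, or $1/16$ when $d=4$. For the second, when $d=4$ the left side is less than $0.6$ and the right side exceeds $0.72$. In all other rows the left side is less than $1$ and the right side exceeds $1$. Lemma 3 therefore yields the last column, which is the row of bounds on $P_k$ in Table 1.
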